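# Sharp concentration for quasi-interpolation with random sampling centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the upper tail of the $L^p$-error, $1\le p\le\infty$, of the stochastic quasi-interpolant studied by Gao, Hu, Sun and Zhou. For a class of kernels containing the Gaussian, we prove a concentration inequality that holds for all continuous target functions simultaneously and is sharp in the sample size, the bandwidth, the confidence level and $p$. On the Hölder class of order $s$, the probability of an error above $\epsilon$ decays like $\exp\{-cN\epsilon^{pd/(sp+d)}\}$. For rapidly decaying kernels we compute the asymptotically exact constant in this exponent, and show that no method using the same samples has a larger one. Among positive, radially nonincreasing kernels, our conditions for these two results are necessary and sufficient.

## 1. Introduction

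A quasi-interpolant approximates a function by a weighted average of its samples, so no linear system has to be solved. When the sampling centers are random, the error is random too, and one needs to know how likely it is to exceed a given tolerance.

Let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior, and let $X_1,\dots,X_N$ be independent points of $\Omega$ with law $\mu$. For a kernel $\psi\ge0$ and a bandwidth $h>0$, put
$$
Q_hf(x)=\sum_{j=1}^N w_j(x)f(X_j),\qquad w_j(x)=\frac{\psi((x-X_j)/h)}{\sum_{i=1}^N\psi((x-X_i)/h)},\tag{1.1}
$$
with $0/0=0$. This is the scaled Shepard operator [13], or the Nadaraya–Watson estimator with noiseless data. Let $\omega_f$ be the modulus of continuity of $f$. For $\epsilon\le1$, Gao, Hu, Sun and Zhou [3] proved
$$
\mathbb P\{\|Q_hf-f\|_p>\epsilon\}\lesssim
\begin{cases}\exp\{-cNh^d\epsilon^2\},&1\le p\le\infty,\\ \exp\{-cNh^{2d(1-1/p)}\epsilon^2\},&1\le p\le2.\end{cases}\tag{1.2}
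$$
They require $\epsilon\gtrsim\omega_f(h)+(Nh^d)^{-1/2}$, where the last term carries an extra factor $|\log h|^{1/2}$ for the first line. For $s$-Hölder functions they deduce the mean order $N^{-s/(2s+d)}$, with a logarithmic factor if $p>2$. Their tools are the Bernstein and McDiarmid inequalities. The latter is also used in the recent work [14] on periodic Monte Carlo quasi-interpolation.

Faster orders are known for other methods. The optimal order for noiseless random samples is $N^{-s/d}$ if $p<\infty$ and $(\log N/N)^{s/d}$ if $p=\infty$; see [1], [5], [6], [7] and the survey [8]. Pointwise estimates for moving least squares, with polynomially small failure probability, appear in [15]. For $p=\infty$ the best possible error is a power of the covering radius, whose distribution is well understood [11], [12]. For finite $p$, we know of no earlier determination of the optimal failure probability.

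In this paper we determine that probability and characterize the positive, radially nonincreasing kernels for which (1.1) attains it. Put
$$
\varrho_p=\Big(\frac{\min\{p,\log N\}}N\Big)^{1/d},\qquad \frac1\gamma=\frac sd+\frac1p,
$$
and let $H^s$, $0<s\le1$, be the class of functions with $|f(x)-f(y)|\le|x-y|^s$. There are three main results.

First, under the hypotheses used in [3] and for every finite $p$, both exponents in (1.2) can be replaced by $cN\max\{\epsilon^p,h^d\epsilon\}$, in the larger range $\epsilon\gtrsim\omega_f(h)+(Nh^d)^{-1}$. A similar statement holds for $p=\infty$ (Theorem 3.1).

Second, suppose that $\psi$ satisfies condition (K2) below, as the Gaussian, Matérn and inverse multiquadric kernels with finite first moment do. Then, with probability at least $1-e^{-t}$,
$$
\|Q_hf-f\|_p\lesssim\omega_f(h+\varrho_p)+(t/N)^{1/p}\,\omega_f\big((t/N)^{1/d}\big)\tag{1.3}
$$
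for all $f\in C(\Omega)$ and all $1\le p\le\infty$ at once (Theorem 3.2). No lower bound on $h$ is needed. The estimate is sharp for every modulus of continuity (Theorem 3.3). In particular, $Q_h$ attains the optimal mean orders above whenever $h\le\varrho_p$.

Third, suppose that $\mu$ has a continuous positive density $g$ and that $\psi$ decays rapidly, as the Gaussian does. If $\epsilon\to0$ and $(h+\varrho_p)^s=o(\epsilon)$, then
$$
\mathbb P\Big\{\sup_{f\in H^s}\|Q_hf-f\|_p>\epsilon\Big\}=\exp\{-(\kappa+o(1))N\epsilon^\gamma\},\tag{1.4}
$$
where
$$
\kappa=\binom{sp+d}{d}^{\frac d{sp+d}}\min_{x\in\Omega}\,g(x)\,\theta(x)^{\frac{sp}{sp+d}} .
$$
Here $\theta(x)$ is the volume of the part of the unit ball that lies in the tangent cone of $\Omega$ at $x$, and $\kappa=\min g\theta$ if $p=\infty$. No method, linear or not, achieves a constant larger than $\kappa$ (Theorem 3.4). Theorem 3.5 shows that the kernel conditions for (1.3) and (1.4) are necessary.

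The analysis has a deterministic and a stochastic part. We bound the error at $x$ by the smallest scale above which the centers are evenly spread around $x$. Local random radii of a similar kind are used in [6], [7] to estimate mean errors. We then control the volume of the set where this scale is large, for all scales at once. The constant $\kappa$ is the cost of a single hole in the sample. Hirsch and Willhalm [4] found this mechanism for power-weighted edge lengths of spatial random graphs, and our proof of (1.4) shares their separation of a bulk from a small exceptional region. The best shape of the hole comes from the Brunn–Minkowski argument behind the isoperimetric inequality for convex cones of Lions and Pacella [9].

Section 2 collects assumptions and tools. Section 3 states and proves the results, and Section 4 gives examples.

## 2. Mathematical preliminaries

We write $m$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\Omega,m)$, $B(x,r)$ for the closed ball, $v_d=m(B(0,1))$ and $D=\operatorname{diam}\Omega$. The number of centers in a set $U$ is $n(U)$. Throughout, $N\ge3$ and $0<h\le D$. Unless stated otherwise, the constants $c,C>0$ depend only on $\Omega,\mu,\psi$. They may change from line to line.

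Since $\Omega$ is convex, $\omega_f(r)=\sup_{|x-y|\le r}|f(x)-f(y)|$ is subadditive, and $\omega_f(\lambda r)\le(1+\lambda)\omega_f(r)$. A *modulus* is a continuous, nondecreasing, subadditive function $\omega\not\equiv0$ with $\omega(0)=0$. We set
$$
H^\omega=\{f:\omega_f\le\omega\},\qquad \mathcal E_p(H^\omega)=\sup_{f\in H^\omega}\|Q_hf-f\|_p .
$$

**Assumption A.** The measure $\mu$ has a density $g$ with $0<g_-\le g\le g_+<\infty$ on $\Omega$.

The assumption on $\mu$ in [3] implies this one, and also implies that $g$ is continuous.

The function $\theta_r(x)=r^{-d}m(\Omega\cap B(x,r))$ is continuous in $x\in\Omega$. By convexity it is nonincreasing in $r$, so $m(\Omega)D^{-d}\le\theta_r\le v_d$ for $r\le D$. Its limit as $r\downarrow0$ is $\theta(x)$.

For $0<r\le D$, let $\mathcal P_r$ be a Borel partition of $\Omega$ into the Voronoi cells of a maximal $r/2$-separated subset. There is a constant $c_1>0$ such that
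$$
\operatorname{diam}I\le r,\qquad \mu(I)\ge c_1r^d\qquad(I\in\mathcal P_r).\tag{2.1}
$$
In particular, there are at most $c_1^{-1}r^{-d}$ cells.

**Assumption B.** The kernel $\psi\ge0$ is continuous, bounded and positive on $B(0,1)$. Moreover, $\int\psi=1$ and $\int|x|\psi(x)\,dx<\infty$.

These are the conditions of [3], where boundedness is used in the proofs. A bounded gradient is also used there for the first line of (1.2). Assumptions A and B are always in force. Define
$$
\psi_*(r)=\min_{|x|\le r}\psi(x),\qquad\psi^*(r)=\sup_{|x|\ge r}\psi(x),\qquad\Psi(r)=\sum_{k\ge0}2^{k(d+1)}\psi^*(2^kr).
$$
We consider three further conditions.

- **(K1)** $\Psi(1)<\infty$.
- **(K2)** $\psi>0$, and there is $A\ge1$ with $\Psi(Ar)\le A\psi_*(r)$ for all $r\ge1$.
- **(K3)** $\psi>0$, and $\psi^*(\lambda r)/\psi_*(r)\to0$ as $r\to\infty$, for every $\lambda>1$.

Under (K3), for large $r$ we have $\psi^*(2r)\le2^{-d-2}\psi^*(r)$ and hence $\Psi(r)\le2\psi^*(r)$. Therefore
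$$
\Psi(\lambda r)/\psi_*(r)\to0\quad(r\to\infty)\qquad\text{for every }\lambda>1.\tag{2.2}
$$
It follows that (K3) $\Rightarrow$ (K2) $\Rightarrow$ (K1). If $\psi(x)=\phi(|x|)$ with $\phi$ nonincreasing, then $\psi_*=\psi^*=\phi$, and comparison on dyadic intervals gives
$$
\Psi(2r)\le r^{-d-1}\int_r^\infty u^d\phi(u)\,du<\infty.\tag{2.3}
$$
So every such kernel satisfies (K1).

We use the Chernoff bounds
$$
\mathbb P\{n(U)\le\tfrac12N\mu(U)\}\le e^{-N\mu(U)/8},\qquad\mathbb P\{n(U)\ge2N\mu(U)\}\le e^{-N\mu(U)/3},\tag{2.4}
$$
$$
\mathbb P\{n(U)\le k\}\le\exp\{\lambda k-(1-e^{-\lambda})N\mu(U)\}\qquad(\lambda>0).\tag{2.5}
$$
We also use $\mathbb P\{n(U)=0\}=(1-\mu(U))^N$, which is at least $e^{-2N\mu(U)}$ when $\mu(U)\le1/2$.

Finally, we need an inequality of Maurer [10]; see also [2, Theorem 6.19]. Let $F\ge0$ be a bounded function of $X_1,\dots,X_N$, and let $F_j\le F$ be a function of the variables other than $X_j$. If $\sum_j(F-F_j)^2\le aF$, then
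$$
\mathbb P\{F\ge\mathbb EF+u\}\le\exp\Big\{-\frac{u^2}{2a\,\mathbb EF+au}\Big\}\qquad(u>0).\tag{2.6}
$$

## 3. The main results

### 3.1. Deterministic estimates

Let $M(x)=\sum_jw_j(x)|x-X_j|$. Wherever the denominator in (1.1) is positive, subadditivity and Jensen's inequality give
$$
|Q_hf-f|\le(1+M/r)\,\omega_f(r)\quad(r>0),\qquad|Q_hf-f|\le M^s\quad(f\in H^s).\tag{3.1}
$$
Put $c_0=2^{-d-1}c_1$ and $C_0=2\cdot4^dv_dg_+$. We call $x\in\Omega$ *$r$-regular* if
$$
n(B(x,r))\ge c_0Nr^d\qquad\text{and}\qquad n(B(x,u))\le C_0Nu^d\quad\text{for all }u\ge r.
$$
Let $\mathcal I_r$ be the set of points of $\Omega$ that are not $r$-regular.

**Lemma 3.1.** *Suppose that $n(B(x,r))\psi_*(r/h)>0$ and that $n(B(x,u))\le\Lambda Nu^d$ for all $u\ge r$. Then, for every $\lambda\ge1$,*
$$
M(x)\le\lambda r+(2\lambda)^{d+1}r\,\frac{\Lambda Nr^d}{n(B(x,r))}\,\frac{\Psi(\lambda r/h)}{\psi_*(r/h)}.\tag{3.2}
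$$
*In particular, there is $C_1\ge1$ such that $M\le C_1r$ outside $\mathcal I_r$. This holds for $r=h$ under (K1), and for all $r\ge h$ under (K2).*

*Proof.* The centers in $B(x,\lambda r)$ contribute at most $\lambda r$ to $M(x)$. The shell $2^k\lambda r<|y-x|\le2^{k+1}\lambda r$ contains at most $\Lambda N(2^{k+1}\lambda r)^d$ centers, each with kernel value at most $\psi^*(2^k\lambda r/h)$. The denominator in (1.1) is at least $n(B(x,r))\psi_*(r/h)$. Summing over $k\ge0$ gives (3.2). For the last assertion take $\lambda=1$ under (K1) and $\lambda=A$ under (K2). ∎

The next lemma shows that the term $\omega(h)$ is present for every choice of centers.

**Lemma 3.2.** *If $\psi>0$, then $\mathcal E_p(H^\omega)\ge c\,\omega(h)$ for all centers, all moduli $\omega$ and all $1\le p\le\infty$.*

*Proof.* It suffices to treat $p=1$. By (2.1) there is a constant $0<\delta\le1/2$ such that $4v_d(\delta h)^d\le m(I)$ for all $I\in\mathcal P_{h/2}$. Let $n_I=n(I+B(0,\delta h))$. Then $n(B(x,h))\ge n_I$ for $x\in I$, whereas
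$$
\int_In(B(x,\delta h))\,dx\le v_d(\delta h)^dn_I.
$$
By Markov's inequality, $n(B(x,\delta h))\le\frac12n(B(x,h))$ on at least half of each cell, in measure. At such points,
$$
\sum_{|X_j-x|>\delta h}w_j(x)\ge\frac{\psi_*(1)}{\psi_*(1)+\sup\psi}.\tag{3.3}
$$

Let $e_\xi(x)=e^{i\xi\cdot x}$ with $|\xi|\le1/(\delta h)$. Since $\frac12\omega(\delta h)\min\{2,u/(\delta h)\}\le\omega(u)$, the real and imaginary parts of $\frac12\omega(\delta h)e_\xi$ belong to $H^\omega$. Hence
$$
\frac{4\,\mathcal E_1(H^\omega)}{\omega(\delta h)}\ge\|Q_he_\xi-e_\xi\|_1\ge\int_\Omega\sum_jw_j(x)\big(1-\cos(\xi\cdot(X_j-x))\big)\,dx.
$$
The average of $1-\cos(\xi\cdot z)$ over the ball $|\xi|\le1/(\delta h)$ is a continuous function of $|z|/(\delta h)$. It is positive on $[1,\infty)$ and tends to $1$ at infinity, so it is at least $c$ when $|z|\ge\delta h$. Averaging over $\xi$ and using (3.3) proves the lemma. ∎

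### 3.2. Stochastic quasi-interpolation with general kernels

The following lemma underlies all our upper bounds.

**Lemma 3.3.** *There are constants $c_*,C_*>0$ with the following property. For every $t\ge\log N$ there is an event $\mathcal G_t$, of probability at least $1-e^{-t}$, on which for all $0<r\le D$*
$$
m(\mathcal I_r)\le C_*\big(e^{-c_*Nr^d}+t/N\big),\qquad\text{and}\qquad\mathcal I_r=\varnothing\ \text{ if }\ Nr^d\ge C_*t.
$$

*Proof.* Put $r_k=2^{-k}D$, and say that the cells of $\mathcal P_{r_k}$ have level $k$. Call a cell $I$ *sparse* if $n(I)\le N\mu(I)/2$, and *crowded* if $n(I)\ge2N\mu(I)$. Let $Y_k^-$ be the largest $\mu$-measure of a union of pairwise disjoint sparse cells of levels at most $k$. Define $Y_k^+$ in the same way for crowded cells.

Suppose that $2^{kd}\le N$. There are at most $CN$ cells of levels at most $k$, each of $\mu$-measure at least $c_1r_k^d$. By (2.4), a fixed disjoint family with union $U$ is entirely sparse with probability at most $e^{-N\mu(U)/8}$. The same bound holds for being entirely crowded. Summing over all disjoint families gives
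$$
\mathbb Ee^{NY_k^\pm/16}\le\prod_I\big(1+e^{-N\mu(I)/16}\big)\le\exp\{CNe^{-cNr_k^d}\}.
$$
There are at most $N$ such values of $k$, and $2Ne^{-3t}\le e^{-t}$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$
Y_k^-+Y_k^+\le Ce^{-cNr_k^d}+96\,t/N\qquad\text{whenever }2^{kd}\le N.\tag{3.4}
$$
Let $\mathcal G_t$ be this event.

Given $r$, choose $k$ with $r_k\le r<2r_k$. If $2^{kd}>N$, then $Nr^d<(2D)^d$, and both claims are trivial for large $C_*$. So assume $2^{kd}\le N$.

Suppose that, for every $j\le k$, the ball $B(x,r_j)$ meets no sparse or crowded cell of level $j$. We check that $x$ is $r$-regular. Its cell of level $k$ gives $n(B(x,r))\ge c_0Nr^d$. For $r\le u\le D$, choose $j\le k$ with $r_j/2<u\le r_j$. Then
$$
n(B(x,u))\le2N\mu(B(x,2r_j))\le C_0Nu^d.
$$
For $u>D$ we have $n(B(x,u))=N\mu(B(x,u))\le C_0Nu^d$.

Now go through the sparse cells of levels $0,\dots,k$ in order of increasing level, and keep a cell if it is disjoint from those already kept. Do the same, separately, for the crowded cells. Each sparse or crowded cell of level $j\le k$ meets a kept cell of some level $i\le j$. By the preceding paragraph, $\mathcal I_r$ is covered by balls of radius $3r_i$, one for each kept cell of level $i$. Thus $m(\mathcal I_r)\le C(Y_k^-+Y_k^+)$, and (3.4) gives the first claim.

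If $\mathcal I_r\ne\varnothing$, some cell is kept, so $Y_k^-+Y_k^+\ge c_1r_k^d$. Then (3.4) gives $Nr^d\le CNe^{-cNr^d}+Ct$. Either $cNr^d\le\log N\le t$, or the right side is at most $C+Ct$. In both cases $Nr^d<C_*t$ if $C_*$ is large. ∎

We first strengthen (1.2) without restricting the class of kernels.

**Theorem 3.1.** *Let $f\in C(\Omega)$, $\|f\|_\infty\le1$, $0<\epsilon\le1$ and $1\le p<\infty$. The following hold with constants that may also depend on $p$.*

*(a) If $\epsilon\ge C(\omega_f(h)+(Nh^d)^{-1})$, then*
$$\mathbb P\{\|Q_hf-f\|_p>\epsilon\}\le2\exp\{-cN\max\{\epsilon^p,h^d\epsilon\}\}.$$

*(b) If $\psi$ is Lipschitz and $\epsilon\ge C(\omega_f(h)+(Nh^d)^{-1}\log N)$, then*
$$\mathbb P\{\|Q_hf-f\|_\infty>\epsilon\}\le2\exp\{-cNh^d\epsilon\}.$$

*(c) If (K1) holds and $\epsilon\ge C(\omega_f(h)+e^{-cNh^d})$, then*
$$\mathbb P\{\|Q_hf-f\|_p>\epsilon\}\le\exp\{-cN\max\{\epsilon^p,h^d\}\}.$$

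*Proof.* Let $c_2=\min\{c_*,1/(4C_*)\}$ and $v\ge0$. We claim that
$$
\mathbb P\{m(\mathcal I_h)>v\}\le e^{-t},\qquad t=N\max\{v,h^d\}/(2C_*),\tag{3.5}
$$
provided that $Nh^d\ge2C_*\log N$ or $v\ge2C_*e^{-c_2Nh^d}$. The first condition gives $t\ge\log N$. If only the second holds, then $v\ge2C_*N^{-1/2}$, and again $t\ge\log N$. So Lemma 3.3 applies. If $v\le h^d$, then $\mathcal I_h=\varnothing$ on $\mathcal G_t$. If $v>h^d$ and the second condition holds, then $m(\mathcal I_h)\le v/2+v/2$ on $\mathcal G_t$. We use (3.5) only in these two cases, namely under the second condition, or under the first with $v=0$.

The error is at most $2$ everywhere. Under (K1) it is at most $C\omega_f(h)$ outside $\mathcal I_h$, by Lemma 3.1 and (3.1). Hence (c) follows from (3.5) with $v=(\epsilon/4)^p$.

For (a) and (b), put $S=\sum_jS_j$, where
$$
S_j(x)=\frac1{Nh^d}\min\Big\{2,\Big(1+\frac{|x-X_j|}h\Big)\omega_f(h)\Big\}\,\psi\Big(\frac{x-X_j}h\Big).
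$$
Outside $\mathcal I_h$ the error is at most $C\min\{S,1\}$. The set $\mathcal I_h$ is handled by (3.5), with $v=(\epsilon/4)^p$ in (a) and $v=0$ in (b). It remains to bound the probability that the norm of $\min\{S,1\}$ exceeds $\epsilon'=c\epsilon$.

We have $0\le S_j\le\Delta:=2\sup\psi/(Nh^d)$ and $\mathbb ES(x)\le C\omega_f(h)$. Since $e^y\le1+2y$ on $[0,1]$, independence gives $\mathbb Ee^{S(x)/\Delta}\le e^{2\mathbb ES(x)/\Delta}$. Therefore
$$
\mathbb P\{S(x)>C\omega_f(h)+\Delta u\}\le e^{-u}\quad(u>0),\qquad\big(\mathbb E\|S\|_p^q\big)^{1/q}\le C(\omega_f(h)+\Delta q)\quad(q\ge p).\tag{3.6}
$$
The second estimate follows from the first by integration and Jensen's inequality.

In (a), take $q$ to be a small constant times $\epsilon/\Delta$. The hypothesis ensures $q\ge p$, and Markov's inequality gives $\mathbb P\{\|S\|_p>\epsilon'\}\le e^{-cNh^d\epsilon}$.

For the other exponent in (a), let $F=\int_\Omega\min\{S,1\}^p$, and define $F_j$ in the same way with $S-S_j$ in place of $S$. Then $0\le F-F_j\le p\int S_j\le2p/N$. Where $S>0$,
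$$
\min\{S-S_j,1\}^p\ge(1-pS_j/S)\min\{S,1\}^p,
$$
so $\sum_j(F-F_j)\le pF$. Thus (2.6) applies with $a=2p^2/N$. By (3.6) and the hypothesis, $\mathbb EF\le(\epsilon')^p/2$. Hence $\mathbb P\{F>(\epsilon')^p\}\le e^{-cN\epsilon^p}$, which proves (a).

In (b), $S$ has Lipschitz constant at most $Ch^{-d-1}$, and the hypothesis gives $\epsilon h^{d+1}\ge N^{-2}$. So $\|S\|_\infty>\epsilon'$ forces $S>\epsilon'/2$ at a point of a fixed net of at most $CN^{2d}$ points. The first estimate in (3.6) and a union bound finish the proof. ∎

### 3.3. Sharp concentration inequalities

Under (K2), the quasi-interpolant remains accurate inside holes much wider than $h$. We can therefore use Lemma 3.3 at every scale.

**Lemma 3.4.** *Assume (K2), and let $\log N\le t\le N$. On $\mathcal G_t$ we have $M\le C(h+(t/N)^{1/d})$ throughout $\Omega$. Moreover, there is a set $G\subset\Omega$ such that*
$$
m(G)\le Ct/N,\qquad\|M\mathbf 1_{\Omega\setminus G}\|_p\le C(h+\varrho_p)\quad(1\le p\le\infty).
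$$

*Proof.* Put $R=M/C_1\le D$. By Lemma 3.1, $\{R>r\}\subset\mathcal I_r$ for $h\le r\le D$. The first claim now follows from Lemma 3.3.

Define $u\ge0$ by $e^{-c_*Nu^d}=t/N$, so that $u\le C\varrho_\infty$. Let
$$
G=\{R>\max\{h,u\}\},\qquad R'=R\,\mathbf 1_{\{h<R\le u\}}.
$$
Lemma 3.3 gives $m(G)\le2C_*t/N$, and also $m\{R'>r\}\le2C_*e^{-c_*Nr^d}$ for every $r>0$. For finite $p$, integration yields
$$
\|R'\|_p\le\big(2C_*\Gamma(1+p/d)\big)^{1/p}(c_*N)^{-1/d}\le C(p/N)^{1/d}.
$$
Since also $R'\le u$, we get $\|R'\|_p\le C\varrho_p$ for all $p$. Finally, $R\le h+R'$ outside $G$. ∎

**Theorem 3.2.** *Assume (K2), and let $t\ge1$. With probability at least $1-e^{-t}$, the inequality*
$$
\|Q_hf-f\|_p\le C\Big[\omega_f(h+\varrho_p)+(t/N)^{1/p}\,\omega_f\big((t/N)^{1/d}\big)\Big]
$$
*holds for all $f\in C(\Omega)$ and all $1\le p\le\infty$.*

*Proof.* First let $\log N\le t\le N$, and apply Lemma 3.4. Use (3.1) with $r=h+\varrho_p$ outside $G$, and with $r=h+(t/N)^{1/d}$ on $G$. Taking norms gives the assertion.

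For $t>N$, the assertion follows from $|Q_hf-f|\le\omega_f(D)\le C\omega_f(1)$.

For $t<\log N$, apply the result with $\log N$ in place of $t$. It suffices to show that the second term is then at most $C\omega_f(\varrho_p)$. This is clear if $p\ge\log N$. Otherwise put $y=(\log N)/p>1$. Since $\log N\le\sqrt N$,
$$
(\log N/N)^{1/p}\,\omega_f(\varrho_\infty)\le e^{-y/2}(1+y^{1/d})\,\omega_f(\varrho_p)\le C\omega_f(\varrho_p).\qquad∎
$$

**Theorem 3.3.** *Assume (K2). For every modulus $\omega$, every $1\le p\le\infty$ and every $1\le t\le N$,*
$$
\mathbb P\Big\{\mathcal E_p(H^\omega)\ge c\Big[\omega(h+\varrho_p)+(t/N)^{1/p}\,\omega\big((t/N)^{1/d}\big)\Big]\Big\}\ge e^{-t}.\tag{3.7}
$$
*Consequently,*
$$
c\,\omega(h+\varrho_p)\le\mathbb E\,\mathcal E_p(H^\omega)\le C\,\omega(h+\varrho_p).\tag{3.8}
$$
*With constants that may also depend on $s$, we have, for $C(h+\varrho_p)^s\le\epsilon\le c$,*
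$$
\exp\{-CN\epsilon^\gamma\}\le\mathbb P\{\mathcal E_p(H^s)>\epsilon\}\le\exp\{-cN\epsilon^\gamma\}.\tag{3.9}
$$

*Proof.* The bracket in (3.7) is at most three times the largest of $\omega(h)$, $\omega(\varrho_p)$ and its last term. So we may treat these three quantities separately. Lemma 3.2 covers $\omega(h)$.

Let $\rho(x)=\min_j|x-X_j|$. The function $\omega\circ\rho$ belongs to $H^\omega$ and vanishes at all centers. This gives the standard bound $\mathcal E_p(H^\omega)\ge\|\omega\circ\rho\|_p$.

For the last term, fix a ball in $\Omega$ of radius $r=c(t/N)^{1/d}$ and $\mu$-measure at most $t/(2N)$. It is empty with probability at least $e^{-t}$. In that case $\|\omega\circ\rho\|_p\ge\omega(r/2)(v_d(r/2)^d)^{1/p}$, as required.

For $\omega(\varrho_p)$, put $q=\min\{p,\log N\}$ and $r=\delta\varrho_p$. If the constant $\delta$ is small, then $\Omega$ contains $J\ge cr^{-d}$ disjoint balls of radius $r$, with $c$ independent of $\delta$, and each has $\mu$-measure at most $q/(4N)$. After decreasing $\delta$, the number $Z$ of empty balls satisfies
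$$
\mathbb EZ\ge Je^{-q/2}\ge c\delta^{-d}\sqrt N/\log N\ge8.
$$
The events that two disjoint balls are empty are negatively correlated, because $1-a-b\le(1-a)(1-b)$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and $Z\ge\mathbb EZ/2$ with probability at least $1/2\ge e^{-t}$. In that case $\rho\ge r/2$ on a set of measure at least $ce^{-q/2}$. As $q\le p$, this gives $\|\omega\circ\rho\|_p\ge c\,\omega(\varrho_p)$, and (3.7) follows.

The lower bound in (3.8) follows from (3.7) with $t=1$. Theorem 3.2 gives $\mathbb P\{\mathcal E_p(H^\omega)>Ct^2\omega(h+\varrho_p)\}\le e^{-t}$ for $t\ge1$, and integration yields the upper bound.

For $\omega(r)=r^s$, the last term in the bracket equals $(t/N)^{1/\gamma}$. To obtain (3.9), take $t$ to be a suitable constant multiple of $N\epsilon^\gamma$ in Theorem 3.2 and in (3.7). The range of $\epsilon$ ensures $1\le t\le N$, since $s\gamma\le d$. ∎

### 3.4. The exact exponent

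In this subsection $g$ is continuous, $s$ and $p$ are fixed, and constants may depend on $s$ and $p$. Put $\alpha=s\gamma/d=1-\gamma/p$ and
$$
b_p=\Big(\frac{\Gamma(sp+d+1)}{\Gamma(sp+1)\,d!}\Big)^{\frac d{sp+d}}\quad(p<\infty),\qquad b_\infty=1,\qquad\kappa=b_p\min_\Omega g\theta^\alpha.
$$
The continuous functions $g\theta_r^\alpha$ increase to $g\theta^\alpha$ as $r\downarrow0$. So $g\theta^\alpha$ is lower semicontinuous and attains its minimum. Moreover,
$$
\min_\Omega g\theta_r^\alpha\to\min_\Omega g\theta^\alpha\qquad(r\downarrow0).\tag{3.10}
$$
Indeed, if $a$ is the limit of the left side, the nonempty compact sets $\{g\theta_r^\alpha\le a\}$ are nested and so have a common point.

The constant $b_p$ comes from a beta integral. If a function $\sigma\ge0$ satisfies $m\{\sigma>u\}=\vartheta(r-u)_+^d$ for all $u>0$, then
$$
b_p\,\vartheta^\alpha\|\sigma^s\|_p^\gamma=\vartheta r^d.\tag{3.11}
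$$
For $V\subsetneq\Omega$, write $\sigma_V(x)=\operatorname{dist}(x,\Omega\setminus V)$.

**Lemma 3.5.** *Let $\kappa'<\kappa$. Every Borel set $V\subset\Omega$ of sufficiently small diameter satisfies $\kappa'\|\sigma_V^s\|_p^\gamma\le\mu(V)$.*

*Proof.* Let $\eta>0$ be small, and let $\operatorname{diam}V\le\eta^2<D/2$. Then $\sigma_V\le\eta^2$. Fix $x_0\in V$, and put
$$
K=\Omega\cap B(x_0,\eta),\qquad\vartheta=\theta_\eta(x_0),\qquad V_u=\{\sigma_V>u\}.
$$
Suppose that $u>0$ and $V_u\neq\varnothing$, and put $\tau=u/(\eta+\eta^2)\le\eta$. For $x\in V_u$ and $y\in K$, the point $(1-\tau)x+\tau y$ lies in $\Omega$ within distance $u$ of $x$. It therefore lies in $V$. The Brunn–Minkowski inequality gives
$$
m(V)^{1/d}\ge(1-\tau)m(V_u)^{1/d}+\tau m(K)^{1/d}\ge(1-\eta)\big(m(V_u)^{1/d}+u\vartheta^{1/d}\big).
$$
Define $r$ by $m(V)=(1-\eta)^d\vartheta r^d$. We have shown that $m(V_u)\le\vartheta(r-u)_+^d$ for all $u>0$. By (3.11),
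$$
\mu(V)\ge\big(g(x_0)-\omega_g(\eta^2)\big)(1-\eta)^d\,b_p\,\theta_\eta(x_0)^\alpha\,\|\sigma_V^s\|_p^\gamma.
$$
By (3.10), the coefficient exceeds $\kappa'$ for small $\eta$, uniformly in $x_0$. ∎

A *method* $\mathcal A$ is any measurable rule that produces a function $\mathcal Af$ from the data $(X_j,f(X_j))_{j\le N}$.

**Theorem 3.4.** *Let $g$ be continuous and assume (K3). Let $h=h_N$ and $\epsilon=\epsilon_N$ satisfy*
$$
\epsilon\to0,\qquad(h+\varrho_p)^s/\epsilon\to0\qquad(N\to\infty).\tag{3.12}
$$
*Then each of the three quantities*
$$
\inf_{\mathcal A}\sup_{f\in H^s}\mathbb P\{\|\mathcal Af-f\|_p>\epsilon\}\ \le\ \sup_{f\in H^s}\mathbb P\{\|Q_hf-f\|_p>\epsilon\}\ \le\ \mathbb P\{\mathcal E_p(H^s)>\epsilon\}
$$
*equals $\exp\{-(\kappa+o(1))N\epsilon^\gamma\}$.*

*Proof.* Put $\ell=\epsilon^{\gamma/d}$ and $T=N\ell^d$, so that $\epsilon=\ell^{s+d/p}$. By (3.12), $\ell\to0$ and $h/\ell\to0$. Also $T/\log N\to\infty$, because $N\varrho_p^{s\gamma}$ equals $\log N$ if $p=\infty$ and is at least $N^{1-\alpha}$ otherwise. Below, $N$ is sufficiently large.

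*Step 1: the lower bound.* Let $x_0$ minimize $g\theta^\alpha$. For a constant $\kappa'>0$, define $r$ and $f_r\in H^s$ by
$$
g(x_0)\theta(x_0)r^d=\kappa'\ell^d,\qquad f_r(x)=(r-|x-x_0|)_+^s.
$$
Since $\theta_u(x_0)\to\theta(x_0)$ as $u\to0$, identity (3.11) and the continuity of $g$ give
$$
\|f_r\|_p=\big((\kappa'/\kappa)^{1/\gamma}+o(1)\big)\epsilon,\qquad\mathbb P\{n(B(x_0,r))=0\}=e^{-(\kappa'+o(1))T}.\tag{3.13}
$$
Take $\kappa'>\kappa$. If the ball is empty, then $f_r$ and $-f_r$ produce the same data. Any method then has error at least $\|f_r\|_p>\epsilon$ for one of them. So the first quantity is at least $\frac12e^{-(\kappa'+o(1))T}$. Now let $\kappa'\downarrow\kappa$.

*Step 2: nearly empty cells.* For the upper bound, fix $0<\kappa_0<\kappa_1<\kappa_2<\kappa$ and $\delta\in(0,1)$. Put $L=\lceil\kappa_1/(c_1\delta^d)\rceil$. For a constant $\eta>0$ to be chosen, call $I\in\mathcal P_{\delta\ell}$ *vacant* if $n(I)\le\eta T$. Let $U$ be the union of the vacant cells.

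If $\mu(U)\ge\kappa_1\ell^d$, then some union of at most $L$ cells has $\mu$-measure at least $\kappa_1\ell^d$ and contains at most $L\eta T$ centers. Since $\ell^{-d}\le N$, the number of such unions is at most $(1+c_1^{-1}\delta^{-d}N)^L=e^{o(T)}$. By (2.5),
$$
\mathbb P\{\mu(U)\ge\kappa_1\ell^d\}\le\exp\big\{\big(\lambda L\eta-(1-e^{-\lambda})\kappa_1+o(1)\big)T\big\}.
$$
Choose $\lambda$ large and then $\eta$ small, so that this is at most $e^{-\kappa_0T}$.

From now on we work on the event $\mathcal G_{\kappa T}\cap\{\mu(U)<\kappa_1\ell^d\}$. Its complement has probability at most $2e^{-\kappa_0T}$. In the remaining steps, the constants $C$ do not depend on $\delta$ or $\eta$.

*Step 3: the geometry of $U$.* The set $U$ consists of at most $L$ cells. Link two of them when their closures meet, and let $V_1,V_2,\dots$ be the unions of the resulting clusters. These sets have disjoint closures and diameters at most $L\delta\ell\to0$.

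For $x\in V_i$, the set $\{y\in\Omega:|y-x|<\sigma_U(x)\}$ is convex and contained in $U$, hence in $V_i$. Thus $\sigma_U=\sigma_{V_i}$ on $V_i$. Using $\gamma\le p$ and Lemma 3.5, we obtain
$$
\|\sigma_U^s\|_p^\gamma\le\sum_i\|\sigma_{V_i}^s\|_p^\gamma\le\frac{\mu(U)}{\kappa_2}\le\frac{\kappa_1}{\kappa_2}\,\epsilon^\gamma.\tag{3.14}
$$
Also $\mu(U)\ge c\,\sigma_U(x)^d$ for every $x$, so $\sigma_U\le C\ell$.

*Step 4: comparison of $M$ with $\sigma_U$.* By Lemma 3.3, every $x\in\Omega$ is $C\ell$-regular. Hence $n(B(x,u))\le C\delta^{-d}Nu^d$ for all $u\ge\delta\ell$.

Put $r=\sigma_U(x)+\delta\ell\le C\ell$. The ball $B(x,r)$ contains a cell that is not vacant, so $Nr^d/n(B(x,r))\le C/\eta$. Apply (3.2) with $\lambda=1+\delta$. Since $r/h\ge\delta\ell/h\to\infty$, property (2.2) gives, uniformly in $x$ and in the sample,
$$
M(x)\le(1+\delta+o(1))\,r\le\sigma_U(x)+C\delta\ell.
$$
Let $G$ be the set from Lemma 3.4 with $t=\kappa T$, so that $m(G)\le C\ell^d$. Then
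$$
M^s\le\sigma_U^s+(C\delta\ell)^s\mathbf 1_G+M^s\mathbf 1_{\Omega\setminus G}.
$$
By (3.1), (3.14), Lemma 3.4 and Jensen's inequality,
$$
\mathcal E_p(H^s)\le\|M^s\|_p\le(\kappa_1/\kappa_2)^{1/\gamma}\epsilon+C\delta^s\epsilon+C(h+\varrho_p)^s.
$$
If $\delta$ was chosen small enough, the right side is less than $\epsilon$ for large $N$. Hence $\mathbb P\{\mathcal E_p(H^s)>\epsilon\}\le2e^{-\kappa_0T}$. Letting $\kappa_0\uparrow\kappa$ completes the proof. ∎

### 3.5. Necessity of the kernel conditions

**Theorem 3.5.** *Let $\psi(x)=\phi(|x|)$, where $\phi$ is positive and nonincreasing.*

*(a) The conclusion of Theorem 3.2 holds, with $C$ independent of $N,h,t$, if and only if $\psi$ satisfies (K2).*

*(b) Let $g$ be continuous, and fix $s$ and $p$. The conclusion of Theorem 3.4 holds for all sequences satisfying (3.12) if and only if $\psi$ satisfies (K3).*

*Proof.* Only necessity remains to be shown.

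(a) Take an interior point $x_0$ of $\Omega$, and let $f(x)=|x-x_0|$. Fix $r\ge1$, and let $h$ be so small that $B=B(x_0,rh)$ has $\mu(B)\le1/2$. Put $t=4N\mu(B)$ and let $N\to\infty$.

The ball $B$ is empty with probability at least $e^{-t/2}$, while the assumed inequality fails with probability at most $e^{-t}$. We use it with $p=\infty$, noting that $Q_hf$ is continuous. Conditionally on $n(B)=0$, we get $Q_hf(x_0)\le Crh$ with probability tending to one.

Under this conditioning, the centers are independent with law $\mu(\,\cdot\mid\Omega\setminus B)$. The law of large numbers therefore gives
$$
\int_{\Omega\setminus B}|y-x_0|\,\phi(|y-x_0|/h)\,d\mu(y)\le Crh\int_{\Omega\setminus B}\phi(|y-x_0|/h)\,d\mu(y).
$$
Use the bounds on $g$, rescale, and let $h\to0$. For some $A\ge1$ independent of $r$, we obtain
$$
J:=\int_r^\infty u^d\phi(u)\,du\le\frac{Ar}2\int_r^\infty u^{d-1}\phi(u)\,du\le\frac12(Ar)^{d+1}\phi(r)+\frac J2.
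$$
In the last step the integral was split at $Ar$. Since $J<\infty$, inequality (2.3) yields $\Psi(2r)\le A^{d+1}\phi(r)$. This implies (K2).

(b) If (K3) fails, there are $\lambda>1$, $a>0$ and $u_i\to\infty$ with $\phi(\lambda u_i)\ge a\phi(u_i)$. Fix $\beta\in(0,1)$ with $1+4\beta\le\lambda(1-\beta)$. Choose $\epsilon\to0$ with $\varrho_p^s=o(\epsilon)$. Let $x_0,r,f_r$ be as in Step 1 above, now with $\kappa'<\kappa$. Put $h=(1-\beta)r/u_i$, where $i=i(N)$ is so large that (3.12) holds.

Write $B_k=B(x_0,(1+k\beta)r)$ and $\zeta=(1+\beta)^s-1\le\beta^s$. Define
$$
f(x)=f_r(x)-\min\big\{(|x-x_0|-(1+\beta)r)_+^s,\ \zeta r^s\big\}.
$$
Each of the two terms belongs to $H^s$. Both vary between two points only if one point lies in $B_0$ and the other lies outside $B_1$. That case is covered by the inequality $w^s+\zeta r^s\le(w+\beta r)^s$ for $0\le w\le r$, which follows from concavity. Hence $f\in H^s$. Moreover, $f\le0$ outside $B_0$, and $f=-\zeta r^s$ outside $B_2$.

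Condition on $n(B_0)=0$. The counts $n(B_3\setminus B_2)$ and $n(B_2)$ are binomial with means tending to infinity. The ratio of these means tends to
$$
\frac{(1+3\beta)^d-(1+2\beta)^d}{(1+2\beta)^d-1}\ge\frac12.
$$
So $n(B_3\setminus B_2)\ge n(B_2)/3$ with conditional probability tending to one. Assume that this occurs.

If $|x-x_0|\le\beta r$, then all centers are at distance at least $u_ih$ from $x$, and those in $B_3$ are at distance at most $\lambda u_ih$. The centers outside $B_2$ therefore have total weight at least $a/(a+3)$ at $x$. It follows that $|f-Q_hf|\ge f_r$ on $\Omega$, and
$$
|f-Q_hf|\ge f_r+\frac{a\zeta}{a+3}\,r^s\qquad\text{on }\Omega\cap B(x_0,\beta r).
$$
Thus $\|Q_hf-f\|_p\ge(1+c)\|f_r\|_p$, with $c>0$ independent of $N$ and $\kappa'$. If $\kappa'<\kappa$ is close enough to $\kappa$, then (3.13) gives
$$
\mathbb P\{\|Q_hf-f\|_p>\epsilon\}\ge\exp\{-(\kappa'+o(1))N\epsilon^\gamma\}.
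$$
So the conclusion of Theorem 3.4 fails. ∎

## 4. Examples

We apply the theorems to three families of kernels, each normalized to have integral one.

**Gaussian and exponential kernels.** The kernels $\exp(-|x|^\nu)$, $\nu>0$, satisfy (K3), as do the Matérn kernels. For the uniform distribution on $[0,1]^d$, the minimum defining $\kappa$ is attained at a vertex, and $\kappa=b_p(2^{-d}v_d)^\alpha$. In particular, for $d=s=p=1$,
$$
\mathbb P\{\mathcal E_1(H^1)>\epsilon\}=\exp\{-(1+o(1))N\sqrt{2\epsilon}\}
$$
whenever $\epsilon\to0$ and $h+1/N=o(\epsilon)$. In this setting (1.2) gives $\exp\{-cN\epsilon^2\}$, for one function at a time.

**Inverse multiquadrics.** The kernels $(1+|x|^2)^{-\nu/2}$, $\nu>d+1$, satisfy (K2) but not (K3). They attain the optimal order $N\epsilon^\gamma$ of the exponent. By Theorem 3.5(b), there are sequences satisfying (3.12) along which they miss the constant $\kappa$.

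**Compactly supported kernels.** These satisfy (K1). An example is a dilate of the kernel $(1-|x|)_+^\nu$ used in [3]. For such kernels the exponent in Theorem 3.1(c) is sharp. Indeed, take $f\equiv1$, and let $h$ and $\epsilon$ be small. If a fixed ball in $\Omega$ of radius $C(h+\epsilon^{p/d})$ is empty, then $Q_hf=0$ on a set of measure greater than $\epsilon^p$. This happens with probability at least $\exp\{-CN\max\{\epsilon^p,h^d\}\}$. Under (3.12), this exponent is $o(N\epsilon^\gamma)$. Thus the two kernels tested numerically in [3] have tail exponents of different orders.
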